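# Spatial Factor Modeling: Posterior Consistency and Optimal Rates for Misaligned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial factor models are often fitted to outcomes recorded at different locations, or over different regions, in order to learn their associations and impute what is missing. We study when this succeeds under in-fill asymptotics. Our setting has Matérn factors of a common known smoothness in two or three dimensions, unknown intercepts and Gaussian noise.

We first bound the Kullback–Leibler divergence between two factor models of any rank by an explicit function of the design. The upper bound holds for every design, and a matching lower bound holds under a local regularity condition. For regular designs we then characterize, almost surely under the prior, which associations and imputations are posterior consistent. With $K\ge2$ factors, the full coregionalization matrix is recovered exactly when the contact graph of the sampling regions is generically globally rigid in dimension $K-1$. No two regions need overlap.

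Finally, we identify a rate that no estimator improves. The posterior attains it wherever it is consistent, under a condition that covers all polyhedral sampling regions when the smoothness is below one. For instance, with $K$ exponential factors in the plane, two surveys of $K$ outcomes each that share only a border attain the rate of fully aligned data.

***Key words:*** In-fill asymptotics; Linear model of coregionalization; Posterior contraction; Rigidity; Spatial misalignment.

## I. Introduction

Environmental variables are seldom measured by a single network. Suppose that one agency records vegetation indices west of a border, while another records evapotranspiration east of it. A spatial factor model will report a posterior for the association between the two groups and will map every variable on both sides. One would like to know which of these conclusions the data can eventually settle, and how quickly.

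Zhang and Banerjee (2020), building on Ren and Banerjee (2013) and others, developed a Bayesian factor model for such misaligned data. Their consistency theorem concerns a conjugate separable submodel with fixed hyperparameters and no misalignment. The factor model itself poses a different problem. With fewer factors than outcomes, the latent process satisfies exact linear relations, and the relations visible in the data change from place to place.

In-fill theory for a single field goes back to, among others, Zhang (2004); Tang et al. (2021) allow a nugget. For several fields on a common domain, Velandia et al. (2017), Bachoc et al. (2022) and Datta and Stein (2025) give conditions for equivalence of measures or for consistent estimation. Holtz (2018) treats noisy asynchronous sampling in time. Closest to our question, Chen et al. (2026) bound the Fisher information for cross-dependence through the geometry of a misaligned design, mainly for separable models with a positive definite coregionalization matrix. Outside spatial statistics, Vinci (2024) studies factor analysis when some pairs of variables are never observed together, and Singer and Cucuringu (2010) connect low-rank completion with rigidity. We use that connection below. We know of no earlier characterization of consistency or rates for rank-deficient spatial models under general misalignment.

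Our contributions are:

1. A formula, exact up to constants on regular designs, for the divergence between two factor models. With fewer factors than outcomes it contains terms that no pairwise measure of overlap captures.
2. A necessary and sufficient condition, on regular designs and almost surely under the prior, for posterior consistency of associations and imputations.
3. A rule that gives a lower bound on the error for each such target. Consistent posteriors attain it under a further condition on how the regions meet.

Section II describes the model and the design. Section III states the results, Section IV works through examples, and Section V discusses limitations. Proofs are in the Appendix.

## II. Multivariate spatial factor processes

### II.1. A Bayesian factor model

Let $\mathcal D=[0,1]^d$ with $d\in\{2,3\}$, and fix a known $\nu>0$. Let $\rho(t)\propto|t|^\nu\mathcal K_\nu(|t|)$ be the Matérn correlation function, so that $\nu=1/2$ is the exponential case. The $q$ outcomes follow

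$$y(s)=\mu(s)+\epsilon(s),\qquad \mu(s)=\beta+\Lambda^\top f(s),\qquad s\in\mathcal D. \tag{II.1}$$

Here $\beta\in\mathbb R^q$, and $\Lambda$ is $K\times q$ with columns $\lambda_1,\dots,\lambda_q$. The factors $f_k$ are independent centered Gaussian processes with covariances $\phi_k^{-2\nu}\rho(\phi_kt)$. The errors are $\mathrm N(0,\Sigma)$ with $\Sigma$ positive definite, independent across locations and of $f$. This is the model of Zhang and Banerjee with an intercept as the only predictor and the $k$th row of loadings multiplied by $\phi_k^\nu$.

We call $M=\Lambda^\top\Lambda$ the *coregionalization matrix*. It describes the small-scale associations and is the multivariate analogue of the microergodic parameter of Zhang (2004).

Write $\theta=(\beta,\Lambda,\Sigma,\phi)$. We allow any proper prior under which $(\beta,\Lambda)$ has an everywhere positive density given $(\Sigma,\phi)$. This includes the Matrix-Normal-Inverse-Wishart prior combined with any proper prior on the decays.

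For $I\subset\{1,\dots,q\}$, let $\Lambda_I$ consist of the columns in $I$. Let $P_I$ be the orthogonal projection of $\mathbb R^q$ onto

$$\{a:\ \Lambda a=0,\ a_i=0\text{ for } i\notin I\},$$

the space of linear relations among the outcomes in $I$. We say that $\Lambda$ is in *general position* if any $\min(K,q)$ of its columns are independent. In that case $P_I=0$ for $|I|\le K$. For $|I|=K+1$, the matrix $P_I$ has rank one and is rational in $\Lambda$. The relations within a larger set are spanned by those of its $(K+1)$-subsets.

### II.2. Geometry of spatially misaligned data

Outcome $i$ is recorded on a finite nonempty set $\mathcal S_i\subset\mathcal D$. Let $N_i(z,r)$ be the number of its sites in the closed ball $B(z,r)$. Define the *resolution*

$$h_i(z)=\inf\{r>0:\ r^{2\nu}N_i(z,r)\ge1\},\qquad h_I=\max_{i\in I}h_i .$$

This is the smallest scale at which the signal near $z$ rises above the averaged noise. It is modeled on the critical radius of Fefferman (1983) and Shen (1995). It is positive, 1-Lipschitz and at most $\sqrt d$ on $\mathcal D$. Moreover, $N_i(z,r)\le h_i(z)^{-2\nu}$ whenever $r<h_i(z)$. We attach weights to pairs (allowing $i=j$) and to sets of outcomes:

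$$W_{ij}=\int_{\mathcal D}h_{\{i,j\}}(z)^{-d}\,dz,\qquad V_I=\int_{\mathcal D}h_I(z)^{-d-2\nu}\,dz. \tag{II.2}$$

Let $m$ be the smallest integer exceeding $\nu+d/2$. A design is *regular* with constant $L\ge1$ if

$$\sum_{s\in\mathcal S_i\cap B(z,r)}p(s)^2\ \ge\ L^{-1}N_i(z,3r)\max_{B(z,r)}p^2 \tag{II.3}$$

for all $i$, all $z\in\mathcal D$, all $r\in[Lh_i(z),1]$ and all polynomials $p$ of degree at most $m$.

This condition concerns one outcome at a time. It places no restriction on the relative positions or sizes of the sets $\mathcal S_i$. It holds for the random designs in Section IV, but excludes sampling along a single transect.

## III. On posterior consistency and rates: Large-sample properties under misalignment

Let $J(\theta,\theta')$ be the sum of the two Kullback–Leibler divergences between the laws of the data. Primes mark objects belonging to $\theta'$. Put $b=\beta'-\beta$ and

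$$R_I=\|\Lambda'P_I\|_F^2+\|\Lambda P_I'\|_F^2+|P_Ib|^2+|P_I'b|^2,$$

which measures how far each model violates the other's relations within $I$. Define

$$\Delta=\sum_{i,j}W_{ij}(M_{ij}-M'_{ij})^2+\sum_{I\ne\emptyset}V_IR_I. \tag{III.1}$$

**Theorem III.1.** *Let $\theta$ and $\theta'$ share $\Sigma$. They may have any ranks and different numbers of factors. For every design, $1+J\le C(1+\Delta)$. For every regular design, $1+J\ge c(1+\Delta)$.*

*The positive constants depend only on $d,\nu,q,K,K',\Sigma,\phi,\phi'$, on upper and lower bounds for the nonzero singular values of all $\Lambda_I$ and $\Lambda_I'$, and, for $c$, on $L$.*

The second sum in (III.1) vanishes when $M$ and $M'$ are positive definite. In a factor model it can dominate, since $V_I$ carries an extra factor $h_I^{-2\nu}$.

From now on we make the following assumption.

**(A)** Sites are added as an index $n$ increases, each $|\mathcal S_i|\to\infty$, and the designs are regular with a common $L$.

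Let $D_i$ be the set of accumulation points of the sites of outcome $i$, and let $D_I=\bigcap_{i\in I}D_i$. The *contact graph* $G$ joins $i$ and $j$ when $D_i\cap D_j\neq\emptyset$.

To treat imputation, fix a finite, possibly empty, set $\mathcal U\subset\mathcal D$ and write $\eta=(\beta,\Lambda,f(\mathcal U))$. A *target* $g(\eta)$ is a nonconstant rational function of $M$ and $\mu(\mathcal U)$. Examples are $M_{ij}$, a squared correlation formed from $M$, and an imputed value $\mu_j(u)$.

Let $\mathcal E$ be the set of $\eta$ at which $\Lambda$ is in general position and $g$ is defined. Its complement is null. On $\mathcal E$, let $Z(\eta)$ list

- $M_{ij}$ for all $i,j$ with $D_i\cap D_j\ne\emptyset$;
- $P_I\beta$ for all $I$ with $|I|=K+1$ and $D_I\ne\emptyset$;
- $\mu_i(u)$ for all $u\in\mathcal U\cap D_i$.

Let $\Omega_g$ be the set of $\eta\in\mathcal E$ such that $g$ is constant on $\{\eta'\in\mathcal E: Z(\eta')=Z(\eta)\}$. Probability statements in this section refer to the joint law under which $\theta$ is drawn from the prior and the data from (II.1).

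**Theorem III.2.** *Assume (A). Almost surely, the posterior of $g$ converges weakly to the point mass at its true value if and only if $\eta\in\Omega_g$.*

A graph is *generically globally rigid* in $\mathbb R^k$ if, when its vertices are placed generically in $\mathbb R^k$, the lengths of its edges determine the placement up to congruence.

**Corollary III.3.** *Assume (A) and $K\ge2$. If $G$ is generically globally rigid in $\mathbb R^{K-1}$, then $M$ is posterior consistent at prior-almost every $\theta$. Otherwise it is posterior inconsistent at prior-almost every $\theta$. In particular:*

- *for $K=2$ and $q\ge3$, the condition is that $G$ be 2-connected;*
- *for $K\ge4$ and $q\ge5$, it fails for every planar $G$.*

For rates we must distinguish two ways in which regions meet. Call $I$ *punctual* if $\nu<1$, $\mathcal U\neq\emptyset$, and $h_I(z)\ge c\,\mathrm{dist}(z,\mathcal U)$ for some $c>0$ and all $z$ and $n$. We may always enlarge $\mathcal U$ to include finitely many junction points. Consider these weighted *features*.

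| Feature | Weight |
|---|---|
| $M_{ij}$ | $W_{ij}$ |
| entries of $P_I$ and $P_I\beta$, for each nonpunctual set $I$ of size $K+1$ | $V_I$ |
| $\mu_i(u)$, for $u\in\mathcal U$ | $h_i(u)^{-2\nu}$ |

Let $\tau_n(g)$ be the largest weight $\tau$ such that, for almost every $\eta$, the gradient of $g$ lies in the span of the gradients of the features of weight at least $\tau$. To find it, add features in decreasing order of weight until they determine $g$ locally.

**(B)** If $|I|=K+1$, $I$ is not punctual and $V_I\to\infty$, then every weak limit point of the probability measures $V_I^{-1}h_I^{-d-2\nu}dz$ has infinite support.

**Theorem III.4.** *Assume (A), and write $\tau_n=\tau_n(g)$.*

*(a) For any estimators $\hat g_n$, and any event $A$ of positive probability determined by $(\theta,f(\mathcal U))$,*

$$\liminf_n\ \mathrm E\big[1_A\min\{1,\ \tau_n^{1/2}|\hat g_n-g|\}\big]>0 .$$

*(b) If (B) also holds, a posterior draw $\tilde g_n$ satisfies $1_{\Omega_g}(\tilde g_n-g)=O_P(\tau_n^{-1/2})$.*

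Thus, under (A) and (B), the posterior attains the optimal rate wherever it is consistent, with a prior that does not depend on the design.

## IV. Examples

Let each $D_i$ be a finite union of $d$-dimensional convex polytopes. Draw the $n_i$ sites of outcome $i$ independently from a density on $D_i$ that is bounded above and away from zero, and condition on the sites. Put $\delta_I=(\min_{i\in I}n_i)^{-1/(2\nu+d)}$. Appendix S.4 shows that (A) holds almost surely and that the weights have the following orders.

| $D_I$ | $W_{ij}$, for $I=\{i,j\}$ | $V_I$ |
|---|---|---|
| dimension $k\ge1$ | $\delta_I^{-k}$ | $\delta_I^{-k-2\nu}$ |
| finite and nonempty | $\log(1/\delta_I)$ | $\delta_I^{-2\nu}$ |
| empty | $1$ | $1$ |

If $\nu<1$ and $\mathcal U$ contains every finite $D_I$, then (B) holds. For $\nu\ge1$ it holds if no $K+1$ regions have a finite nonempty intersection. In the examples, $d=2$, all $n_i\asymp n$, and $\delta=n^{-1/(2\nu+2)}$.

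### IV.1. Two surveys sharing a border

Take $\nu=1/2$ and $q=2K$. Record $K$ outcomes in the western half of the square and the other $K$ in the eastern half. The contact graph is complete.

Pairs across the border have weight of order $n^{1/3}$. Pairs within a survey, and all relations, have weight of order $n^{2/3}$. The relations express each eastern $\lambda_j$ in terms of the western ones. Hence every $M_{ij}$ has optimal rate $n^{-1/3}$, which is also the rate when all outcomes are recorded everywhere. In a model with $q$ factors, the rate across the border would be only $n^{-1/6}$.

The same relations, together with $P_I\beta$, impute an eastern outcome at any western location at rate $n^{-1/6}$. This is the rate for the outcomes actually recorded there.

### IV.2. A ring of regions

Take $\nu=1/2$, $K=2$ and $q\ge4$ regions in a ring. Each region records one outcome and meets only its two neighbors, along edges. A cycle is 2-connected, so all of $M$ is recovered. The off-diagonal entries have rate $n^{-1/6}$, even for regions far apart.

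Shrinking one shared edge to a corner leaves these rates unchanged. The remaining edges determine $M$ up to finitely many possibilities, and the corner chooses among them. Opening a gap of any fixed width destroys consistency of $M$.

### IV.3. Junction points

Take $K=2$, $q=3$ and $1/2<\nu<1$. Let the regions, which need not be connected, meet pairwise along edges and all together at exactly $T$ points, which form $\mathcal U$. The diagonal of $M$ has weight $\delta^{-2}$, the junction values have weight $\delta^{-2\nu}$, and the off-diagonal entries have weight $\delta^{-1}$.

The vectors $\mu(u)$ lie in an affine plane whose normal $a$ satisfies $\sum_i a_i\lambda_i=0$. If $T\ge3$, they determine $a$ up to scale, and

$$M_{12}=\frac{a_3^2M_{33}-a_1^2M_{11}-a_2^2M_{22}}{2a_1a_2}$$

has optimal rate $\delta^\nu$.

If $T\le2$, the junction values fix at most the inner products of the $\lambda_i$ with one unknown vector, $f(u_2)-f(u_1)$. Varying the length of that vector changes $M_{12}$, so the rate is $\delta^{1/2}$. The number of junctions therefore changes the polynomial rate, although all pairwise weights keep their orders.

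## V. Summary and Discussion

Misaligned data inform a spatial factor model through pairs of outcomes resolved at the same place, through relations among $K+1$ outcomes, and through the latent values at junctions. Theorem III.2 says what these sources determine, and Theorem III.4 says how fast. For planning a survey, the results suggest making the regions touch in a rigid pattern and bringing $K+1$ outcomes together along shared borders.

The results concern exact Gaussian processes with a common known smoothness and constant means. They do not cover nearest-neighbor approximations or general predictors. The posterior statements hold under the joint law, so special loadings may behave differently. We have not obtained sharp constants, nor matching rates at point junctions when $\nu\ge1$.

# Appendix

The symbols $\lesssim$ and $\asymp$ hide constants of the kind listed in Theorem III.1. In Appendix S.3 these may also depend on $\mathcal U$, on bounds for $\eta$, and on the constants in the definition of punctual sets. We write $E=M'-M$.

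## S.1. Technical details and the upper bound in Theorem III.1

**Gaussian preliminaries.** Let $C,C'$ be the covariance matrices of the data, and put $\|v\|_\Lambda^2=v^\top C^{-1}v$. Regarding $b$ as a data vector,

$$2J=\jmath(C,C')^2+\|b\|_\Lambda^2+\|b\|_{\Lambda'}^2,\qquad \jmath(C,C')=\|C^{-1/2}(C'-C)C'^{-1/2}\|_F. \tag{S.1}$$

Here $\jmath^2=\sum_a(\kappa_a-1)^2/\kappa_a$, where the $\kappa_a$ are the eigenvalues of $C^{-1}C'$. Hence $\kappa_a^{\pm1}\le2+\jmath^2$. Splitting $C_3-C_1=(C_2-C_1)+(C_3-C_2)$ then gives

$$1+\jmath(C_1,C_3)\lesssim\{1+\jmath(C_1,C_2)\}\{1+\jmath(C_2,C_3)\}.$$

For $d\le3$, the laws of $f_k$ on $\mathcal D$ under different $\phi_k$ are equivalent (Zhang, 2004, Theorem 2). Equivalent Gaussian laws have finite symmetrized divergence (Hájek, 1958). By data processing, replacing $\phi$ by $(1,\dots,1)$ moves $C$ by a bounded amount in $\jmath$, uniformly over designs. It therefore changes $1+J$ by a bounded factor. In Appendices S.1 and S.2 we accordingly take all decays equal to one.

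The reproducing kernel space of $\rho$ is the Sobolev space $H=H^{\nu+d/2}(\mathbb R^d)$. The noise covariance is comparable to the identity, so

$$\|v\|_\Lambda^2\asymp\min\{\|\psi\|_H^2+|e|^2:\ \psi\in H^K,\ \ v_i(s)=\lambda_i^\top\psi(s)+e_i(s)\text{ for }s\in\mathcal S_i\}. \tag{S.2}$$

Expanding in an orthonormal basis extends this to data with values in a Hilbert space $\mathcal X$. In particular, take $\mathcal X$ to be the data space with norm $\|\cdot\|_{\Lambda'}$, and regard each row of a matrix $A$ as an element of $\mathcal X$. Then $\|A\|_\Lambda=\|C^{-1/2}AC'^{-1/2}\|_F$.

**Two decompositions.** For $|t|\le2$ we have $\rho=\sum_{k\ge0}\rho_k$, where $\rho_k$ is smooth and supported in $|t|\le4\cdot2^{-k}$, and for each multi-index $\alpha$,

$$|\partial^\alpha\rho_k|\lesssim2^{k(|\alpha|-2\nu)}. \tag{S.3}$$

Indeed, $\rho(t)=A_0(|t|^2)+A_1(|t|^2)|t|^{2\nu}$ with $A_0,A_1$ entire, except that the second term has a factor $\log|t|$ when $\nu$ is an integer. Let $\chi$ be smooth, equal to one on $|t|\le2$ and zero on $|t|\ge4$. Put $\chi_*=\chi$ for noninteger $\nu$, and $\chi_*=\chi\log|\cdot|$ for integer $\nu$. Take

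$$\rho_k(t)=A_1(|t|^2)|t|^{2\nu}\{\chi_*(2^kt)-\chi_*(2^{k+1}t)\},$$

and add $A_0(|t|^2)\chi(t)$ when $k=0$. Near the origin the bracket is zero in the first case. In the second it is constant and $|t|^{2\nu}$ is a polynomial. Smoothness and (S.3) follow by scaling.

Every $\psi\in H$ has a Littlewood–Paley decomposition $\psi=\sum_j\psi_j$ for which $c_j=2^{j(\nu+d/2)}\|\psi_j\|_{L^2}$ satisfies $\sum c_j^2\asymp\|\psi\|_H^2$. For balls $B_a$ of radius comparable to $2^{-k}$ and bounded overlap, the Bernstein and Plancherel–Pólya inequalities (Triebel, 1983) give

$$\sum_a\sup_{B_a}|\partial^\alpha\psi_j|^2\lesssim2^{2j(|\alpha|-\nu)}\,2^{d\max(k-j,0)}c_j^2. \tag{S.4}$$

**Nodes.** A node $Q$ of level $k\ge0$ has scale $\ell=\ell_Q=2^{-k}$, center $z_Q\in\ell\mathbb Z^d\cap\mathcal D$ and ball $B_Q=B(z_Q,2\ell)$. Fix a smooth $\zeta$ supported in $(-1,1)^d$ whose integer translates sum to one. The functions $\zeta_Q=\zeta\{(\cdot-z_Q)/\ell\}$ of each level sum to one on $\mathcal D$. Put

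$$I(Q)=\{i:h_i(z_Q)\le10\ell\},\qquad P_Q=P_{I(Q)},\qquad \bar P_k=\sum_{Q\text{ of level }k}\zeta_QP_Q .$$

On $\mathcal D$ we have $\bar P_0=P_{\{1,\dots,q\}}$, and $\bar P_k=0$ for large $k$. Let $w_i(Q)=1$ if $i\in I(Q)$, and otherwise let

$$w_i(Q)=\ell^\nu\sum_{s\in\mathcal S_i\cap B_Q}h_i(s)^\nu .$$

Write $Q\sim Q'$ for nodes of the same level with $|z_Q-z_{Q'}|\le8\ell$.

**Lemma S.1.** *(a) For fixed $c>0$ and $\gamma\ge0$, the sum of $\ell_Q^{-\gamma}$ over nodes with $h_I(z_Q)\le c\ell_Q$ is $\lesssim\int_{\mathcal D}h_I^{-d-\gamma}$.*

*(b) We have $w_i(Q)\le1$ and $\sum_{Q\sim Q'}w_i(Q)w_j(Q')\lesssim W_{ij}$.*

*Proof.* (a) On $B_Q$ we have $h_I\le(c+2)\ell$. The set $B_Q\cap\mathcal D$ has volume comparable to $\ell^d$, and balls of one level have bounded overlap. Hence the sum is

$$\lesssim\int_{\mathcal D}\ \sum_{\ell\ge h_I(z)/(c+2)}\ell^{-d-\gamma}\,dz\ \lesssim\ \int_{\mathcal D}h_I^{-d-\gamma}.$$

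(b) Let $i\notin I(Q)$ and $h=h_i(z_Q)>10\ell$. The ball $B_Q$ contains at most $h^{-2\nu}$ sites of outcome $i$, and $0.8h\le h_i\le1.2h$ on it. Thus $w_i(Q)\le(1.2\ell/h)^\nu\le1$.

By symmetry it suffices to sum over pairs with $h_i(z_Q)\ge h_j(z_{Q'})$. Those with $i\in I(Q)$ have $h_{\{i,j\}}(z_Q)\le18\ell$ and are covered by (a). For the others, every $s\in B_Q$ satisfies $\ell<h_i(s)$ and $h_j(s)\le3h_i(s)$. Summing over levels bounds their contribution by a multiple of

$$\sum_{s\in\mathcal S_i:\ h_j(s)\le3h_i(s)}h_i(s)^{2\nu}.$$

For such $s$ and $z\in B(s,h_i(s)/3)$, we have $h_{\{i,j\}}(z)\asymp h_i(z)\asymp h_i(s)$ and $|z-s|\le h_i(z)/2$. The last sum is therefore

$$\lesssim\int_{\mathcal D}N_i\{z,h_i(z)/2\}\,h_i(z)^{2\nu}h_{\{i,j\}}(z)^{-d}dz\le W_{ij}.\qquad\blacksquare$$

A *$Q$-bump of size $c$* is a smooth $\mathcal X$-valued function supported in $B_Q$ whose derivatives of order $|\alpha|\le m$ have norm at most $c\ell^{\nu-|\alpha|}$. The next lemma adapts the atomic synthesis of Frazier and Jawerth (1985). It shows that a bump has small norm if it respects the relations visible at its own scale.

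**Lemma S.2.** *For each node, let $v_Q$ be a vector of $q$ $Q$-bumps of sizes $c_{Q,i}$, with $P_Qv_Q=0$. Then*

$$\Big\|\sum_Qv_Q\Big\|_\Lambda^2\lesssim\sum_Q\sum_iw_i(Q)c_{Q,i}^2 .$$

*Proof.* Let $I=I(Q)$ and $c_Q^2=\sum_{i\in I}c_{Q,i}^2$. Put $\psi_Q=(\Lambda_I^\top)^+v_{Q,I}$, where $+$ denotes the pseudoinverse. Since $P_Qv_Q=0$, we have $\lambda_i^\top\psi_Q=v_{Q,i}$ for $i\in I$. The entries of $\psi_Q$ are bumps of size $\lesssim c_Q$.

Let $\Psi_k$ and $\bar c_k^2$ be the sums of $\psi_Q$ and $c_Q^2$ over level $k$, and let $s_0=\nu+d/2$. Bounded overlap and interpolation give $\|\Psi_k\|_{H^t}\lesssim2^{k(t-s_0)}\bar c_k$ for $0\le t\le m$. For $j\le k$ and small $\varepsilon>0$,

$$|\langle\Psi_j,\Psi_k\rangle_H|\lesssim\|\Psi_j\|_{H^{s_0+\varepsilon}}\|\Psi_k\|_{H^{s_0-\varepsilon}}\lesssim2^{-\varepsilon(k-j)}\bar c_j\bar c_k .$$

Hence $\psi=\sum\psi_Q$ satisfies $\|\psi\|_H^2\lesssim\sum c_Q^2$.

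The residual $e_i(s)$ in (S.2) involves only nodes with $s\in B_Q$ and $i\notin I(Q)$. These have $\ell<h_i(s)$, and each contributes $\lesssim(c_{Q,i}+c_Q)\ell^\nu$. By Cauchy–Schwarz over these nodes,

$$\|e_i(s)\|^2\lesssim h_i(s)^\nu\sum_Q(c_{Q,i}^2+c_Q^2)\ell_Q^\nu .$$

Sum over $s$ and $i$, and use $w_i(Q)\le1$. $\blacksquare$

The part that violates a visible relation is passed to finer scales until the relation is no longer visible. The sum below has the form of Bony's (1981) paraproduct.

**Lemma S.3.** *Let $v_k$ be smooth $\mathcal X^q$-valued functions, and let $v_{\le k}=\sum_{j\le k}v_j$. Suppose that $\ell^{|\alpha|}\|P_Q\partial^\alpha v_{\le k}\|\le t_Q$ on $B_Q$, for each $Q$ of level $k$ and $|\alpha|\le m$. Then*

$$\Big\|\sum_k\bar P_kv_k\Big\|_\Lambda^2\lesssim\sum_Q\ell_Q^{-2\nu}t_Q^2 .$$

*Proof.* Let $Q$ and $Q'$ have levels $k$ and $k+1$, with $\zeta_Q\zeta_{Q'}\not\equiv0$. If $i\in I(Q')$, then $h_i(z_Q)\le5\ell_Q+3\ell_Q$. So $I(Q')\subset I(Q)$, and $P_Q-P_{Q'}=(\mathrm{Id}-P_{Q'})P_Q$. Summation by parts gives, on $\mathcal D$,

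$$\sum_k\bar P_kv_k=\sum_k(\bar P_k-\bar P_{k+1})v_{\le k}=\sum_k\sum_{Q,Q'}\zeta_{Q'}\zeta_Q(\mathrm{Id}-P_{Q'})P_Qv_{\le k}.$$

Each term is a vector of $Q'$-bumps of size $\lesssim\ell_Q^{-\nu}t_Q$ and is annihilated by $P_{Q'}$. Each node occurs in boundedly many terms, so Lemma S.2 applies. $\blacksquare$

Call a sequence of smooth functions $r_k$ *admissible* if $\|\partial^\alpha r_k\|\lesssim2^{k(|\alpha|-\nu)}$ for $|\alpha|\le m$. Then $2^{-k|\alpha|}\|\partial^\alpha r_{\le k}\|\lesssim1$. For any matrix $A$ with $q$ rows, Lemmas S.3 and S.1(a) yield

$$\Big\|\sum_k\bar P_kAr_k\Big\|_\Lambda^2\lesssim\sum_IV_I\|P_IA\|_F^2. \tag{S.5}$$

**Proof of the upper bound.** The entries of $C'-C$ are $E_{ij}\rho(s-t)$. Since $\bar P_kM=0$ and $M'\bar P_k'=0$,

$$E=\{\mathrm{Id}-\bar P_k(s)\}E\{\mathrm{Id}-\bar P'_k(t)\}+\bar P_k(s)M'-M\bar P_k'(t). \tag{S.6}$$

Multiply by $\rho_k(s-t)$ and sum over $k$. This splits $C'-C$ into three matrices. Let $\mathcal X$ be the data space with norm $\|\cdot\|_{\Lambda'}$.

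The first matrix is

$$\sum_k\sum_{Q\sim Q'}\zeta_Q(s)\rho_k(s-t)\zeta_{Q'}(t)E^{QQ'},\qquad E^{QQ'}=(\mathrm{Id}-P_Q)E(\mathrm{Id}-P'_{Q'}),$$

where the inner sum runs over level $k$. Fix $i$ and $s$ and apply $\partial_s^\alpha$ to one term. As a function of $(j,t)$, the result is a vector of $Q'$-bumps of sizes $\lesssim\ell^{\nu-|\alpha|}|E^{QQ'}_{ij}|$, annihilated by $P'_{Q'}$. Lemma S.2 for $\Lambda'$ bounds its squared $\mathcal X$-norm by a multiple of $\ell^{2\nu-2|\alpha|}\sum_jw_j(Q')(E_{ij}^{QQ'})^2$.

As a function of $(i,s)$, the term is therefore a vector of $\mathcal X$-valued $Q$-bumps annihilated by $P_Q$. Lemma S.2 for $\Lambda$ bounds the squared norm of the first matrix by a multiple of

$$\sum_{Q\sim Q'}\sum_{i,j}w_i(Q)w_j(Q')(E^{QQ'}_{ij})^2\le\sum_{Q\sim Q'}\sum_{i,j}w_i(Q)w_j(Q')E_{ij}^2\lesssim\sum_{i,j}W_{ij}E_{ij}^2 .$$

The first inequality holds because the projections $P_Q$ and $P'_{Q'}$ commute with $\mathrm{diag}\{w_i(Q)\}$ and $\mathrm{diag}\{w_j(Q')\}$, respectively. The second is Lemma S.1(b).

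The second matrix is $\sum_k\bar P_k\Lambda'^\top r_k$, where the $a$th entry of $r_k(s)$ is the data vector $(j,t)\mapsto\Lambda'_{aj}\rho_k(s-t)$. By (S.2) and (S.3),

$$\|\partial^\alpha r_k\|\lesssim\|\partial^\alpha\rho_k\|_H\lesssim2^{k(|\alpha|-\nu)}.$$

So (S.5) gives the bound $\sum_IV_I\|\Lambda'P_I\|_F^2$. The third matrix is treated symmetrically.

Finally, on $\mathcal D$ write $b=(\mathrm{Id}-\bar P_0)b\chi+\bar P_0b\chi$. By (S.2) and (S.5), $\|b\|_\Lambda^2\lesssim|b|^2+\sum_IV_I|P_Ib|^2$, and likewise for $\Lambda'$. Thus $J\lesssim|b|^2+\Delta$.

The term $|b|^2$ requires one addition to the statement of Theorem III.1: when the intercepts differ, the constants also depend on an upper bound for $|b|$. All later uses involve bounded $b$. $\blacksquare$

## S.2. Local statistics and the lower bound in Theorem III.1

The design is now assumed regular.

**Lemma S.4.** *Fix $i$ and $\varepsilon\in(0,1]$. Let $B_a=B(z_a,r_a)$ be finitely many balls with $z_a\in\mathcal D$, $r_a\in\{\varepsilon2^{-k}:k\ge0\}$ and $r_a\ge Lh_i(z_a)$. Suppose balls of equal radius have bounded overlap.*

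*(a) Let $T_a$ be linear functionals on polynomials of degree at most $m$, with $|T_ap|\lesssim\max_{B_a}|p|$. They are represented by signed measures $\sigma_a$ on $\mathcal S_i\cap B_a$, of bounded total variation, such that $\sum_ar_a^{-2\nu}\sigma_a(e)^2\lesssim|e|^2$ for all $e\in\mathbb R^{\mathcal S_i}$.*

*(b) If signed measures $\sigma_a$ on $B_a$ have bounded total variation and annihilate polynomials of degree below $m$, then $\sum_ar_a^{-2\nu}\sigma_a(\psi)^2\lesssim\|\psi\|_H^2$.*

*Proof.* (a) By (II.3) and the Riesz representation, $T_a$ is represented by weights whose squares sum to $\lesssim1/N_i(z_a,3r_a)$. Cauchy–Schwarz bounds the total variation and reduces the claim to

$$\sum_{a:\,s\in B_a}\frac{r_a^{-2\nu}}{N_i(z_a,3r_a)}\lesssim1\quad\text{for each } s.$$

The smallest ball containing $s$, of radius $r_*$, lies in each of these $B(z_a,3r_a)$ and contains at least $r_*^{-2\nu}$ sites. The sum is at most $\sum_a(r_*/r_a)^{2\nu}\lesssim1$.

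(b) Use (S.4), with Taylor's theorem and $|\alpha|=m$ when $j\le k$, and with $\alpha=0$ when $j>k$. The sum of $r_a^{-2\nu}\sigma_a(\psi_j)^2$ over balls of radius $\varepsilon2^{-k}$ is then $\lesssim2^{-2\gamma|k-j|}c_j^2$, where $\gamma=\min(\nu,m-\nu-d/2)>0$. Young's convolution inequality completes the proof. $\blacksquare$

By duality, the vector $\{r_a^{-\nu}\sigma_a(\epsilon_i)\}$ in (a) and the vector $\{r_a^{-\nu}\sigma_a(f_k)\}$ in (b) have covariance matrices of bounded operator norm. This remains true for any decays, since the reproducing kernel norms are equivalent.

Taking $T_ap=p(z_a)$ gives a *local estimate* $\sigma_a(y_i)$ of $\mu_i(z_a)$, and (b) applies to $\sigma_a-\delta_{z_a}$. With a single ball of radius comparable to $h_i(z)$, this estimates $\mu_i(z)$ with error $O_P\{h_i(z)^\nu\}$. It also gives

$$|\psi(z)|\lesssim h_i(z)^\nu\Big[\|\psi\|_H+\Big\{\sum_{s\in\mathcal S_i}\psi(s)^2\Big\}^{1/2}\Big]. \tag{S.7}$$

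When $Lh_i(z)>1$, the first statement is trivial and (S.7) is the Sobolev embedding.

**Cells.** Given $I$ and $c>0$, assign to each $z\in\mathcal D$ with $h_I(z)\le c$ the dyadic scale $\ell$ satisfying $c\ell/2<h_I(z)\le c\ell$. Among the points of each scale choose a maximal $\ell$-separated set of centers $z_a$. Assign every point to a nearest center of its own scale. Each resulting cell satisfies

$$\int_{\text{cell }a}h_I^{-d-\gamma}\lesssim\ell_a^{-\gamma}, \tag{S.8}$$

and the integral over the rest of $\mathcal D$ is bounded.

**Lemma S.5.** *For each $i,j$ there are centered linear statistics $X_a,\tilde X_a$, $a\le N$, with $1+N\gtrsim W_{ij}$. Their joint covariance matrix has bounded operator norm, and $\mathrm{cov}(X_a,\tilde X_a)=\gamma_aM_{ij}$ with $\gamma_a\gtrsim1$. The statistics and the $\gamma_a$ do not depend on $(\beta,\Lambda,\Sigma)$.*

*Proof.* Put $c_0=(2L)^{-1/2}$. We choose a small $\varepsilon\le c_0/4$, and then a small $c\le\varepsilon/L$. Use the cells for $I=\{i,j\}$. By (S.8), their number satisfies $1+N\gtrsim W_{ij}$.

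Fix a center $z$ of scale $\ell$. Apply (II.3) with $r=\ell$ and $p(s)=(s-z)_1/\ell$. Sites within $c_0\ell$ of $z$ contribute at most half of the right side. Hence the annulus $c_0\ell\le|s-z|\le\ell$ contains at least $N_i(z,3\ell)/(2L)\ge(c\ell)^{-2\nu}/(2L)$ sites of outcome $i$.

Cover the annulus by $O\{(L/\varepsilon)^d\}$ sets of diameter $\varepsilon\ell/L$. For small $c$, one of them contains at least $(\varepsilon\ell/L)^{-2\nu}$ of these sites. Any such site $z'$ has $Lh_i(z')\le\varepsilon\ell$. Also $Lh_j(z)\le\varepsilon\ell$.

Since $d\ge2$, there is a unit vector $\xi$ orthogonal to $z'-z$. By Lemma S.4(a), let $\sigma$ represent $p\mapsto(\varepsilon\ell)^m\partial_\xi^mp(z')$ on $\mathcal S_i\cap B(z',\varepsilon\ell)$. Let $\tilde\sigma$ represent $p\mapsto(\varepsilon\ell)^m\partial_\xi^mp(z)$ on $\mathcal S_j\cap B(z,\varepsilon\ell)$. Set $X=\ell^{-\nu}\sigma(y_i)$ and $\tilde X=\ell^{-\nu}\tilde\sigma(y_j)$. These are centered, and Lemma S.4 gives the operator bound.

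The two balls are disjoint, so noise does not contribute to $\mathrm{cov}(X,\tilde X)$. By (S.3), derivatives of $\rho$ of order $2m+1$ are $O(\ell^{2\nu-2m-1})$ at the relevant lags. Taylor expansion in each variable gives

$$\iint\rho(s-t)\,d\sigma(s)\,d\tilde\sigma(t)=(\varepsilon\ell)^{2m}\{(-1)^m\partial_\xi^{2m}\rho(z'-z)+O(\varepsilon\ell^{2\nu-2m})\},$$

with an implied constant free of $\varepsilon$.

For $\xi\perp t$, the identity $r^{-1}(d/dr)\{r^\nu\mathcal K_\nu(r)\}=-r^{\nu-1}\mathcal K_{\nu-1}(r)$ shows that $(-1)^m\partial_\xi^{2m}\rho(t)$ is a positive multiple of $|t|^{\nu-m}\mathcal K_{m-\nu}(|t|)$. This is $\gtrsim|t|^{2\nu-2m}$ for $|t|\le1$. A small $\varepsilon$ therefore gives $\gamma_a\gtrsim1$. $\blacksquare$

**Lemma S.6.** *For each $I$ there is a discrete measure $\pi$ on $\mathcal D$, of mass $1-O(1/V_I)$, with the following property. For $i\in I$ and any fixed bounded function $\varphi$, some linear statistic equals $\int\varphi\mu_i\,d\pi$ plus a centered error of variance $O(1/V_I)$. If $V_I\to\infty$, then $\pi$ has the same weak limit points as $V_I^{-1}h_I^{-d-2\nu}dz$.*

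*Proof.* Use the cells for $I$ with $c=1/L$. Give $z_a$ the mass $\pi_a=V_I^{-1}\int_{\text{cell }a}h_I^{-d-2\nu}$. Take the statistic $\sum_a\pi_a\varphi(z_a)\sigma_a(y_i)$, with local estimates on $B(z_a,\ell_a)$. By Lemma S.4 and (S.8), its error variance is

$$\lesssim\sum_a\pi_a^2\ell_a^{2\nu}\lesssim V_I^{-1}\sum_a\pi_a\le V_I^{-1}.$$

For the last claim, the mass of $\{h_I>t\}$ tends to zero for every $t>0$, and each point is moved by $O(h_I)$. $\blacksquare$

**Proof of the lower bound.** Write the vectors in Lemma S.5 as $X=Ay$ and $\tilde X=\tilde Ay$. The matrices $ACA^\top$ and $\tilde AC'\tilde A^\top$ have bounded norm, so

$$\jmath(C,C')^2\gtrsim\|A(C'-C)\tilde A^\top\|_F^2\ge\sum_a\gamma_a^2E_{ij}^2 .$$

Since $E$ is bounded, $1+J\gtrsim W_{ij}E_{ij}^2$.

Now fix $I$. As $R_I$ is bounded, we may assume that $V_I$ is large enough for $\pi$ to have mass at least $1/2$. For a unit vector $a$ in the range of $P_I$, combine the statistics of Lemma S.6 with $\varphi=1$ and coefficients $a_i$.

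Under $\theta$ the result has variance $O(1/V_I)$, because $\Lambda a=0$. Under $\theta'$ its standard deviation is at least $c|\Lambda'a|-O(V_I^{-1/2})$, because $\rho$ is bounded below on $\mathcal D-\mathcal D$. The two means differ by at least $|a^\top b|/2$.

By (S.1), the ratio of the variances is at most $2+2J$. The squared difference of means is at most $2J$ times the variance under $\theta$. Hence

$$V_I\{|\Lambda'a|^2+(a^\top b)^2\}\lesssim1+J.$$

Sum over an orthonormal basis of the range of $P_I$, and then exchange $\theta$ and $\theta'$. $\blacksquare$

## S.3. Proofs of the posterior results in Section III

Under (A), $h_I$ decreases to a Lipschitz function whose zero set is $D_I$. Hence $V_I\to\infty$ exactly when $D_I\ne\emptyset$, and $W_{ij}\to\infty$ exactly when $D_i\cap D_j\ne\emptyset$. Also $h_i(u)\to0$ exactly when $u\in D_i$. All other weights remain bounded.

**Lemma S.7.** *Assume (A), and let $\Lambda$ be in general position. The features $M_{ij}$ and $\mu_i(u)$ have estimators with error $O_P(\mathrm{weight}^{-1/2})$. Under (B), every subsequence has a further subsequence, not depending on $\theta$, along which this holds for all features.*

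*Proof.* Bounded weights need no argument, and $\mu_i(u)$ was treated after Lemma S.4.

With unit decays, $\sum X_a\tilde X_a/\sum\gamma_a$ is unbiased for $M_{ij}$ and has variance $O(1/N)$, by Lemma S.5. The $O_P$ bound transfers to all decays because the laws of $f$ are equivalent.

For $I$ as in (B), pass to a subsequence along which $\pi$ converges. Choose $K+1$ nonnegative continuous functions with disjoint supports and positive limiting integrals. After normalization, Lemma S.6 gives statistics

$$Y_a=\beta_I+\Lambda_I^\top\bar f_a+O_P(V_I^{-1/2}),\qquad a=0,\dots,K,$$

where the $\bar f_a$ are averages of $f$ over disjoint sets.

The $K\times K$ matrix with columns $\bar f_a-\bar f_0$ has independent Gaussian rows. Their covariance matrices have positive definite limits, because Matérn spectral densities are positive. Its inverse is therefore $O_P(1)$. Consequently the projection onto the orthogonal complement of the vectors $Y_a-Y_0$ estimates $P_I$ at rate $V_I^{-1/2}$. Applying it to $Y_0$ estimates $P_I\beta$ at the same rate. $\blacksquare$

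The converse requires a version of the upper bound that conditions on $f(\mathcal U)$. Put $a_u=\mu'(u)-\mu(u)$ and

$$\Delta_{\mathcal U}=\sum_{i,j}W_{ij}E_{ij}^2+\sum_{I\text{ not punctual}}V_IR_I+\sum_{u\in\mathcal U}\sum_ih_i(u)^{-2\nu}a_{u,i}^2 .$$

**Lemma S.8.** *Assume (A), and fix $(\Sigma,\phi)$. Let $\eta_n,\eta_n'$ lie in a compact set on which $\Lambda$ is in general position. If $\Delta_{\mathcal U}$ is bounded, then the laws of the data given $\eta_n$ and given $\eta_n'$ are mutually contiguous.*

*Proof. Step 1: pinning the factors.* Choose smooth functions $\chi_u$ equal to one near $u$. Support them in balls about $u$ whose radius is less than half the smallest distance within $\mathcal U$. Put $T\psi=\psi-\sum_u\psi(u)\chi_u$.

Shifting $f_k$ by a multiple of $\chi_u$ gives an equivalent law and leaves $Tf_k$ unchanged. So no nonzero linear function of $f(\mathcal U)$ is determined by $Tf$, and $f(\mathcal U)$ given $Tf$ is a nondegenerate Gaussian vector. By Bayes' formula, the law of $Tf$ given $f(\mathcal U)$ is equivalent to its marginal law. By Scheffé's lemma it is continuous in $f(\mathcal U)$ in total variation. The marginal law is in turn equivalent to the one with unit decays.

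Contiguity is transitive and is preserved by Markov kernels. We may therefore replace $f$ by $T\tilde f+\sum_uf(u)\chi_u$, where $\tilde f$ has unit decays. The data are then Gaussian. Denote their covariance matrices by $C_0,C_0'$ and the associated norms by $\|\cdot\|_{\Lambda,0}$ and $\|\cdot\|_{\Lambda',0}$. Formula (S.2) holds for these norms with $\psi$ restricted to vanish on $\mathcal U$. The means differ by

$$v=b\Big(\chi-\sum_u\chi_u\Big)+\sum_ua_u\chi_u .$$

Bounded divergences imply contiguity, so it suffices to bound $\jmath(C_0,C_0')$ and, by symmetry, $\|v\|_{\Lambda,0}$.

*Step 2: the cost of pinning.* For every $\omega\in H^q$,

$$\|\omega\|_{\Lambda,0}^2\lesssim\|\omega\|_\Lambda^2+\|\omega\|_H^2+\sum_{u,i}h_i(u)^{-2\nu}\omega_i(u)^2. \tag{S.9}$$

To see this, take the minimizer $\psi$ for $\omega$ in (S.2). Applying (S.7) to $\lambda_i^\top\psi-\omega_i$ shows that $h_i(u)^{-2\nu}\{\lambda_i^\top\psi(u)\}^2$ is bounded by a multiple of the right side of (S.9).

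At each $u$, list the outcomes by increasing $h_i(u)$. Retain each $\lambda_i$ that is independent of its predecessors. Let $\lambda_i^*$ be the dual basis of the retained vectors within their span. Then

$$\psi(u)=\psi_\perp+\sum_{i\text{ retained}}\{\lambda_i^\top\psi(u)\}\lambda_i^*,\qquad\Lambda^\top\psi_\perp=0 .$$

Subtract $\psi_\perp\chi_u$ from $\psi$. This costs $O(\|\psi\|_H^2)$ and leaves the residuals unchanged. Also subtract the $i$th summand multiplied by a bump equal to one at $u$ and of radius $ch_i(u)$, where $c<1$ is small enough to avoid the rest of $\mathcal U$.

This bump has squared $H$-norm $\lesssim h_i(u)^{-2\nu}$. If $\lambda_j^\top\lambda_i^*\neq0$, then $h_j(u)\ge h_i(u)$, so the bump covers $\lesssim h_i(u)^{-2\nu}$ sites of outcome $j$. The corrected function vanishes on $\mathcal U$, and its norm and residuals prove (S.9).

*Step 3: punctual sets.* If $r_k$ is admissible and $\sum_kr_k$ vanishes on $\mathcal U$, then

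$$\Big\|\sum_k\bar P_k\Lambda'^\top r_k\Big\|_\Lambda^2\lesssim\Delta_{\mathcal U}. \tag{S.10}$$

Nodes with nonpunctual $I(Q)$ are treated as in (S.5). If $I=I(Q)$ is punctual, then $\nu<1$ and $\mathrm{dist}(z_Q,\mathcal U)\lesssim\ell$. Admissibility makes $\sum_kr_k$ Hölder continuous of order $\nu$, so it is $O(\ell^\nu)$ on $B_Q$. The tail beyond level $k$ is also $O(\ell^\nu)$, and $\partial^\alpha r_{\le k}=O(\ell^{\nu-|\alpha|})$ for $|\alpha|\ge1$. Lemma S.3 thus applies with $t_Q\lesssim\ell^\nu\|\Lambda'P_I\|_F$.

The lower bound on the nonzero singular values of $\Lambda'_I$, together with $MP_I=0$, gives

$$\|\Lambda'P_I\|_F^2\lesssim\|\Lambda_I'^\top\Lambda'P_I\|_F^2\le\sum_{i,j\in I}E_{ij}^2 .$$

By Lemma S.1(a), these nodes contribute $\lesssim\sum W_{ij}E_{ij}^2$. This proves (S.10).

*Step 4: the covariances.* Let $\psi\in H^K$ vanish on $\mathcal U$, with $\|\psi\|_H\le1$ and Littlewood–Paley pieces $\psi_k$. Write

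$$\Lambda'^\top\psi=\sum_k(\mathrm{Id}-\bar P_k)\Lambda'^\top\psi_k+\sum_k\bar P_k\Lambda'^\top\psi_k .$$

Lemma S.2 and (S.4) bound the first sum in $\|\cdot\|_\Lambda$, and (S.10) bounds the second. By (S.9), $\|\Lambda'^\top\psi\|_{\Lambda,0}\lesssim1$. Hence $\|\cdot\|_{\Lambda,0}\lesssim\|\cdot\|_{\Lambda',0}$. By symmetry, the eigenvalues of $C_0^{-1}C_0'$ are bounded above and away from zero.

Return to the splitting of $C'-C$ by (S.6). In the second matrix, subtract $\sum_u\chi_u\sum_kr_k(u)$ from $r_0$. This is a change of bounded rank, after which (S.10) applies. Do the same for the third matrix. Thus $C'-C$ is a matrix of bounded rank plus a matrix $A$ with $\|C^{-1/2}AC'^{-1/2}\|_F\lesssim1$.

The differences $C-C_0$ and $C'-C_0'$ also have bounded rank. Restrict all quadratic forms to the common kernel of these three low-rank matrices, a subspace of bounded codimension. The restrictions of $C_0$ and $C_0'$ are then at bounded distance in $\jmath$.

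The function $(\kappa-1)^2/\kappa$ is monotone on each side of one. By Cauchy interlacing, $\jmath(C_0,C_0')^2$ exceeds its restricted value by at most a bounded number of terms of this form. Each is bounded, so $\jmath(C_0,C_0')\lesssim1$.

*Step 5: the means.* Since $v(u)=a_u$, by (S.9) it suffices to bound $\|v\|_\Lambda$. The part $(\mathrm{Id}-\bar P_0)v$ is bounded by (S.2). For $\bar P_0v$, use Lemma S.3 with $v_0=v$ and all other $v_k=0$.

A nonpunctual $I$ contributes $\lesssim V_IR_I$, because $P_Ia_u=P_Ib+P_I\Lambda'^\top f'(u)$. Nodes with punctual $I(Q)$ lie within $O(\ell)$ of some $u$, so there are $O(1)$ of them per level. At all but boundedly many levels, $v=a_u$ on $B_Q$. Moreover, $h_i(u)\lesssim\ell$ for $i\in I(Q)$. These nodes contribute $\lesssim1+\sum_{u,i}h_i(u)^{-2\nu}a_{u,i}^2$. $\blacksquare$

**Proof of Theorem III.2.** Let $Y_\infty$ denote all the data. As in Doob (1949), martingale convergence shows that the posterior of $g$ converges almost surely to its conditional law given $Y_\infty$.

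The entries $M_{ij}$ and $\mu_i(u)$ of $Z$ are consistently estimable by Lemma S.7. If $z\in D_I$, then $P_I$ is a function of the estimable block $(M_{ij})_{i,j\in I}$. Also $P_I\beta=P_I\mu(z)$, and the local estimates at $z$ are consistent. So $Z$ is almost surely a function of $Y_\infty$. The set $\Omega_g$ is a semialgebraic union of fibers of $Z$, on which $g$ is a function of $Z$. This proves sufficiency.

For necessity, let $r$ be the generic rank of the smooth semialgebraic map $Z$. The points of lower rank have an image of dimension below $r$. By the coarea formula (Federer, 1969, Theorem 3.2.22), the fiber through $\eta$ is almost surely a manifold. The conditional law of $\eta$ given $\Xi=(\Sigma,\phi,Z)$ has a positive density with respect to Hausdorff measure on that fiber, so it charges every nonempty relatively open subset. Off $\Omega_g$, the conditional law of $g$ given $\Xi$ is therefore nondegenerate.

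For two points of one fiber, consider any $I$ with $D_I\ne\emptyset$. The $I\times I$ blocks of $M$ and $M'$ agree, so $P_I=P_I'$. The relations within $I$ are spanned by those of its $(K+1)$-subsets, so $P_Ib=0$. Thus $R_I=0$, and every term of $\Delta_{\mathcal U}$ with unbounded weight vanishes.

By Lemma S.8, and since the designs are nested, the two laws of $Y_\infty$ are equivalent. Bayes' formula shows that the law of $\eta$ given $(\Xi,Y_\infty)$ is equivalent to its law given $\Xi$. Off $\Omega_g$, the target is thus nondegenerate given $(\Xi,Y_\infty)$, and hence also given $Y_\infty$, almost surely. $\blacksquare$

**Proof of Corollary III.3.** Take $\mathcal U=\emptyset$ and apply Theorem III.2 to each entry of $M$. If $M'$ agrees with $M$ on the diagonal and on the edges of $G$, then taking $\beta'=\beta$ gives the same $Z$. By the coarea argument above, loadings in general position are dense in almost every fiber of these entries, so the restriction to $\mathcal E$ is immaterial.

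Place vertex $i$ at $\lambda_i$, and join every vertex to a new vertex at the origin. The given entries of $M$ are equivalent to the edge lengths of this cone over $G$. They determine $M$ exactly when the cone is globally rigid in $\mathbb R^K$.

Global rigidity holds either for all generic placements or for none (Gortler et al., 2010). It holds for the cone in $\mathbb R^K$ exactly when it holds for $G$ in $\mathbb R^{K-1}$ (Connelly and Whiteley, 2010). On the line, for $q\ge3$, it is equivalent to 2-connectivity.

If $q\le K$, global rigidity in $\mathbb R^{K-1}$ requires a complete graph, which is nonplanar for $q\ge5$. If $q>K$, it requires that $G$ stay rigid after deleting any edge (Hendrickson, 1992). Then $G$ has at least $(K-1)q-K(K-1)/2+1$ edges. For $K\ge4$ this is at least $3q-5$, whereas a planar graph has at most $3q-6$. $\blacksquare$

**Proof of Theorem III.4.** (a) Suppose the expectation tends to zero along a subsequence. Pass to a further subsequence on which the set $\mathcal F$ of features heavier than $\tau_n$ is fixed, and on which the conditional expectation given $(\theta,f(\mathcal U))$ tends to zero almost surely on $A$. By the theorems of Fubini and Egorov, there are fixed $(\Sigma,\phi)$ and a set $A'$ of values of $\eta$, of positive Lebesgue measure, on which this convergence is uniform.

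By the definition of $\tau_n$, the gradient of $g$ lies outside the span of the gradients of $\mathcal F$, off a proper algebraic set. Choose a density point of $A'$ in $\mathcal E$ at which this holds and near which $\mathcal F$ has constant rank. There are local coordinates in which $g$ is one coordinate and $\mathcal F$ does not depend on it.

The weights are bounded below. So for a small fixed $c>0$, the set $A'$ meets its translate by $t_n=c\tau_n^{-1/2}$ in this coordinate, within a fixed compact neighborhood. We obtain $\eta_n,\eta_n'\in A'$ that agree on $\mathcal F$ and satisfy

$$g(\eta_n')-g(\eta_n)=t_n,\qquad |\eta_n'-\eta_n|\lesssim t_n .$$

Terms of $\Delta_{\mathcal U}$ of weight at most $\tau_n$ are $O(\tau_nt_n^2)$; here we use $\Lambda'P_I=(\Lambda'-\Lambda)P_I$. If $I$ is not punctual and $V_I>\tau_n$, the same is true of its $(K+1)$-subsets. Their features then agree, so $R_I=0$. The other terms of weight above $\tau_n$ vanish directly.

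By Lemma S.8, the laws at $\eta_n$ and $\eta_n'$ are contiguous. Under the latter, $\hat g_n$ is then within $o_P(t_n)$ of both $g(\eta_n)$ and $g(\eta_n')$. This is a contradiction.

(b) It suffices to prove tightness along a further subsequence of any given subsequence. We may assume that $\tau_n\to\infty$, that the list $\Phi$ of features of weight at least $\tau_n$ is fixed, and that Lemma S.7 applies.

By dominated convergence, $\hat\Phi_n-\Phi(\eta)=O_P(\tau_n^{-1/2})$ under the joint law. The data and a posterior draw $\tilde\eta$ have the same joint law as the data and $\eta$. Hence

$$\Phi(\tilde\eta)-\Phi(\eta)=O_P(\tau_n^{-1/2}).$$

By the Jacobian criterion for rational functions, $g$ is algebraic over the field generated by $\Phi$. Its minimal polynomial, with denominators cleared, gives a polynomial $p$ such that $p(\Phi,g)\equiv0$ and $\partial_gp(\Phi,g)\neq0$ almost surely.

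On $\Omega_g$, Theorem III.2 gives $\tilde g_n-g\to0$ in probability. By the implicit function theorem, near the true point the zero set of $p$ is the graph of a smooth function of $\Phi$. Therefore $\tilde g_n-g=O_P(\tau_n^{-1/2})$ on $\Omega_g$. $\blacksquare$

## S.4. Verification of the designs in Section IV

Let $\delta_i=n_i^{-1/(2\nu+d)}$. A ball of radius comparable to $\delta_i$ inside $D_i$ has an expected count that grows as a power of $n_i$. Chernoff bounds on a grid give the following, almost surely for large $n_i$. For any fixed $c>0$ and all $r\ge c\delta_i$, every ball of radius $r$ contains $\lesssim n_ir^d$ sites, and every such ball inside $D_i$ contains $\gtrsim n_ir^d$.

A ball of radius $r\le1$ centered in $D_i$ contains a ball of radius comparable to $r$ that lies in $D_i$. It follows that

$$h_i(z)\asymp\mathrm{dist}(z,D_i)+\delta_i .$$

If $r\ge Lh_i(z)$ with $L$ large, then $B(z,r)\cap D_i$ contains a ball of radius comparable to $r$. By equivalence of norms on polynomials, this contains a smaller ball, still of comparable radius, on which $|p|\gtrsim\max_{B(z,r)}|p|$. This proves (II.3). Enlarging $L$ makes (II.3) vacuous for the finitely many small sample sizes, so (A) holds.

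For convex polytopes with a common point, the distance to their intersection is bounded by a multiple of the largest distance to one of them (Hoffman, 1952). Applying this to the finitely many pieces gives $h_I\asymp\mathrm{dist}(\cdot,D_I)+\delta_I$ when $D_I\ne\emptyset$. Otherwise $h_I\asymp1$.

If $D_I$ has dimension $k$, its $r$-neighborhood in $\mathcal D$ has volume comparable to $r^{d-k}$ for $r\le1$. Integrating yields the table in Section IV. When $k\ge1$, the same calculation shows that every fixed ball centered on a $k$-dimensional piece of $D_I$ carries a share of $V_I$ bounded away from zero. Every limit point in (B) then has infinite support. When $D_I$ is a nonempty subset of $\mathcal U$ and $\nu<1$, the set $I$ is punctual. This verifies (B) in the stated cases. $\blacksquare$
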